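\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\E{{\rm E}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\M{\mathcal{M}}
\begin{document}

\title{Universal Policies for Multi-Armed Bandit Processes with Nonincreasing Holding Costs and Arm Switch Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers $d$ independent arms that are all present at time zero and share one unreliable machine. Each arm has an arbitrary filtration and a holding cost that does not increase as the arm is operated. Switching is forbidden during certain random intervals. In each of them the holding cost is constant, and the expected remaining length never exceeds $\Delta$ times the length expected on entry.

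We construct a single policy whose expected cost is within a factor $450\Delta$ of the optimum for every discount function and every breakdown process independent of the arms. The optimum may foresee the breakdowns and ignore the restrictions. The best possible worst-case factor is of order $\min\{\Delta,d\}$.

The Gittins index rule has no such guarantee, but it can be repaired. For $0<\varepsilon\le1$, holding back a small reserve of arms multiplies its cost by at most $1+\varepsilon$ on almost every sample path and gives it a factor $O(\Delta/\varepsilon)$ on every such machine. The order $\Delta/\varepsilon$ is optimal.
\end{abstract}

\section{Introduction}

A multi-armed bandit (MAB) process describes the division of one resource among several independent random activities, each of which moves only while it is served. A principal application is the scheduling of jobs of uncertain duration on a single machine (Gittins et al., 2011; Cai et al., 2014).

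The problem studied here is roughly the following. Each arm incurs a holding cost that falls, in a random way, as the arm is operated, and there are periods during which the arm cannot be interrupted. The machine may slow down or fail, and the scheduler has no model of when this will happen. We ask whether one policy can be nearly optimal whatever the machine does, and how the answer depends on the restrictions on switches.

For a \textit{reliable machine with exponential discounting}, the index theorem of Gittins (1979) gives an optimal policy. Mandelbaum (1987), El Karoui and Karatzas (1994) and Kaspi and Mandelbaum (1998) developed it in continuous time. Bao, Cai and Wu (2018) unified the discrete and continuous versions by allowing each arm to be left only on a random closed set of times. Breakdowns were their leading example, and they treated them by attaching each repair to the job in service. Earlier optimality results under particular breakdown models are due to Glazebrook (1984) and Pinedo and Rammouz (1988), among others. A machine with a general history of its own, however, acts like a non-exponential discount function, and then the index theorem fails (Berry and Fristedt, 1985).

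For \textit{other discount functions}, the known guarantees mainly concern the reward collected. Gupta et al. (2011) and Ma (2018) collect a constant fraction of the optimal reward by a horizon that is known in advance. Goel et al. (2009) do so without knowing the discount factor, for arms with martingale rewards. These results do not bound the cost of unfinished work. A policy that completes half of the jobs is poor if another almost always completes all of them.

For \textit{deterministic jobs}, the question was answered by Epstein et al. (2012), whose work is the closest to ours. They found one job sequence whose weighted completion time is within a factor $4$ of the optimum for every breakdown pattern. Randomization lowers the factor to $e$, and both constants are best possible.

Thus the exact theory allows random arms but needs a special machine, while the universal theory allows any machine but needs known processing times. To our knowledge, no constant universal bound was available even for weighted preemptive jobs with arbitrary distributions. The index rule does not provide one. It serves a very short job of weight $1$ before a job of length $1$ and weight $\omega$. If the machine fails for a long period at time $1$, the rule pays about $\omega$ times the optimal cost. Randomness adds a further difficulty. The optimal cost at a given time may come entirely from a very rare event, and a competitor that knows the time can prepare for that event.

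The contributions of this paper are as follows. They hold under the assumptions stated in the abstract and made precise in Section~\ref{model}.
\begin{enumerate}
\item[(1)] We give a rule for holding arms in reserve that uses only conditional medians. Every non-idling policy that obeys it is within a factor $O(\Delta)$ of the optimum at all horizons simultaneously, and hence on every machine independent of the arms (Theorem~\ref{main}). Without restrictions $\Delta=1$, so the factor is an absolute constant.
\item[(2)] The reserve can be imposed on the Gittins rule, or on any other priority rule. The cost rate then grows pathwise by a factor of at most $1+\varepsilon$, and the universal factor is $450(1+2/\varepsilon)\Delta$ (Theorem~\ref{repair}).
\item[(3)] We determine the effect of the restrictions up to absolute constants. In the worst case the best universal factor has order $\min\{\Delta,d\}$. If the policy must also be $(1+\varepsilon)$-optimal on a reliable machine, with $0<\varepsilon\le1$ and $d$ arbitrary, the lower bound has order $\Delta/\varepsilon$, matching (2) (Theorem~\ref{lower}).
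\end{enumerate}

Several ingredients have precedents. Reserves of geometrically increasing weight come from Epstein et al. (2012). Keeping untouched jobs as evidence of remaining work, and cutting jobs into pieces of estimated size, are devices from flow time scheduling (Azar et al., 2022; Lindermayr et al., 2026). Lemma~\ref{charge} is an approximate form of the prevailing charge identity (Weber, 1992; Bao et al., 2018, Lemma 3.3). The form of contribution (2) follows the consistency and robustness bounds of Purohit et al. (2018). The step that deals with rare events is the pathwise inequality \eqref{path}. Its left side is estimated from the information of our policy, and its right side from the information of the competitor.

Section~\ref{model} specifies the model. Section~\ref{single} cuts a single arm into trials and assigns each trial an index. Section~\ref{alloc} defines the policies and proves the upper bounds. Section~\ref{lowersec} proves the lower bounds and shows that the two assumptions on holding costs cannot be dropped. Section~\ref{concl} concludes.

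\section{Model Specification}\label{model}

We use a holding cost form of the restricted multi-armed bandit (RMAB) processes of Bao et al. (2018). For $x\in[0,\infty)^d$, write $|x|=x_1+\cdots+x_d$.

\begin{enumerate}
\item \textbf{Filtrations.} Arm $k$ has a filtration $\F^k=\{\F^k_u\}$, indexed by its own operation time, which satisfies the usual conditions and is trivial at $u=0$. A further $\sigma$-field $\G$ carries the machine and any randomization. The $\sigma$-fields $\G,\F^1_\infty,\dots,\F^d_\infty$ are independent.

\item \textbf{Holding costs.} After $u$ units of operation, arm $k$ has cost rate $H^k_u\in[0,\infty)$. The process $H^k$ is $\F^k$-adapted, right-continuous and nonincreasing. The total cost rate at position $x$ is
\[
L(x)=\sum_{k=1}^dH^k_{x_k}.
\]

\item \textbf{Restrictions.} Arm $k$ has $\F^k$-stopping times $0\le g^k_1\le h^k_1\le g^k_2\le\cdots$ tending to infinity. Infinite values are allowed. On $\{g^k_n<\infty\}$ we require $g^k_n<h^k_n$ and
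\[
\mu^k_n:=\E[h^k_n-g^k_n\mid\F^k_{g^k_n}]<\infty .
\]
The intervals $(g^k_n,h^k_n)$ are \textit{locked}. All other times, including $\infty$, form the \textit{feasible} set $\M^k$.

\item \textbf{Policies.} Put $\F_s=\bigcap_{r>0}(\G\vee\F^1_{s_1+r}\vee\cdots\vee\F^d_{s_d+r})$. A \textit{stopping point} is a random $b\in[0,\infty)^d$ with $\{b\le s\}\in\F_s$ for all $s$. A \textit{policy} is a nondecreasing family $\{T(t):t\ge0\}$ of stopping points with $T(0)=0$ and $|T(t)|-|T(r)|\le t-r$ for $r\le t$. It is \textit{restricted} if $T^k$ has right derivative $1$ whenever $T^k(t)\notin\M^k$.

\item \textbf{Objective.} A \textit{machine} is a $\G$-measurable, continuous, nondecreasing process $A$ with $A(0)=0$. It supplies $A(s)$ units of work by calendar time $s$, and the reliable machine is $A(s)=s$. Given a nondecreasing right-continuous function $\varphi$, the cost of $T$ is
\begin{equation}\label{cost}
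J(T;A,\varphi)=\E\int_0^\infty L\big(T(A(s))\big)\,d\varphi(s).
\end{equation}
\end{enumerate}

\begin{assumption}\label{ass}
There is a constant $\Delta\ge1$ such that, for all $k$ and $n$:
\begin{enumerate}[(1)]
\item $H^k$ is constant on $[g^k_n,h^k_n)$;
\item for every $\F^k$-stopping time $u$,
\[
\E[h^k_n-u\mid\F^k_u]\le\Delta\mu^k_n\quad\text{on }\{g^k_n\le u<h^k_n\}.
\]
\end{enumerate}
\end{assumption}

If $t$ is a finite $\G$-measurable time, then $T(t)$ is again a stopping point, because $T$ is continuous.

\begin{definition}
A policy $T$ is \textit{$C$-universal} if
\[
\E L(T(t))\le C\,\E L(b)
\]
for every finite $\G$-measurable $t\ge0$ and every stopping point $b$ with $|b|\le t$.
\end{definition}

Some remarks explain the scope of the model.
\begin{enumerate}[(a)]
\item Take $t=A(s)$ and $b=T'(A(s))$ and integrate. A $C$-universal policy then satisfies
\[
J(T;A,\varphi)\le C\,J(T';A,\varphi)\qquad\text{for all }A,\ \varphi\text{ and }T'.
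\]
The competitor $T'$ may know $\varphi$ and the whole path of $A$, and it need not be restricted. Like $T$, it learns about an arm only by operating it.

\item A \textit{standard job} has $H_u=w1_{\{u<p\}}$, with weight $w$ and a feasible stopping time $p$ as its processing time. For continuous $\varphi$ with $\varphi(0)=0$, the cost \eqref{cost} is $\E\sum_kw_k\varphi(C_k)$, where $C_k$ is the completion time. A step function $\varphi$ gives the expected weight of the jobs that miss a common due date.

\item Suppose that arm $k$ pays nonnegative rewards with total at most $c_k$. Let $H^k_u$ be $c_k$ minus the reward paid by time $u$, and let $\varphi(s)=1-e^{-\beta s}$. Then \eqref{cost} equals $\sum_kc_k$ minus the expected discounted reward, so the optimal policies are the usual ones. All ratios in this paper refer to the cost, not to the reward.

\item Part (1) of Assumption~\ref{ass} says that progress made in a locked interval is credited at its end. Part (2) holds with $\Delta=1$ if there are no locked intervals, or if their lengths are known on entry, as in integer time. It also holds with $\Delta=1$ if each length is exponential, or new better than used in expectation, and only elapsed time is observed during the interval.
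\end{enumerate}

\section{Median Indices for a Single-Arm Process}\label{single}

In this section the identifier $k$ is omitted. We first cut the arm into trials that end at feasible times, and then prove two estimates for their indices.

\subsection{Trials under the restrictions}

Put $\eta_0=0$. Given the feasible stopping time $\eta_i$, let $w_i=H_{\eta_i}$ if $\eta_i<\infty$, and $w_i=0$ otherwise. If $w_i=0$, there are no further trials and we set $\eta_{i+1}=\eta_i$. If $w_i>0$, define
\begin{align*}
\theta_i&=\inf\{u\ge\eta_i:H_u\le w_i/2\},\\
\Xi_i&=(\theta_i-\eta_i)\vee\sup\{\mu_n:\eta_i\le g_n<\theta_i\}.
\end{align*}
Right-continuity gives $\theta_i>\eta_i$, and Assumption~\ref{ass}(1) shows that $\theta_i$ is feasible. Let $m_i\in(0,\infty]$ be the smallest conditional median of $\Xi_i$ given $\F_{\eta_i}$, so that
\begin{equation}\label{median}
\Pr(\Xi_i\le m_i\mid\F_{\eta_i})\ge\tfrac12,\qquad
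\Pr(\Xi_i\ge m_i\mid\F_{\eta_i})\ge\tfrac12 .
\end{equation}
Let $\gamma_i$ be the first $g_n\ge\eta_i$ with $\mu_n>m_i$, or $\infty$ if there is none. Set
\[
\sigma_i=\theta_i\wedge(\eta_i+m_i)\wedge\gamma_i,\qquad
\eta_{i+1}=\min\{u\ge\sigma_i:u\in\M\}.
\]
The interval $[\eta_i,\eta_{i+1})$ is a \textit{trial}, with \textit{weight} $w_i$ and \textit{index} $w_i/m_i$.

A trial is an attempt to halve the holding cost within the time allowance $m_i$. It does not enter a locked interval whose mean length exceeds that allowance. For a preemptive standard job, $m_i$ is simply the median remaining processing time.

\begin{lemma}\label{basic}
On $\{w_i>0\}$ the following hold.
\begin{enumerate}[(a)]
\item $\eta_i<\eta_{i+1}\le\theta_i$. In particular, $H_u>w_i/2$ for all $u<\eta_{i+1}$.
\item $\E[w_{i+1}\mid\F_{\eta_i}]\le\frac34w_i$.
\item For every stopping time $u$, we have $\E[\eta_{i+1}-u\mid\F_u]\le(1+\Delta)m_i$ on $\{\eta_i\le u<\eta_{i+1}\}$.
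\end{enumerate}
Moreover, $w_i\to0$ almost surely.
\end{lemma}

\begin{proof}
(a) If $g_n=\eta_i$, then $\Xi_i\ge\mu_n$ and $\mu_n$ is known at $\eta_i$, so $m_i\ge\mu_n$. Hence $\gamma_i>\eta_i$ and $\sigma_i>\eta_i$. Since $\theta_i$ is feasible and $\sigma_i\le\theta_i$, we have $\eta_{i+1}\le\theta_i$.

(b) On $\{\Xi_i\le m_i\}$ we have $\eta_{i+1}=\theta_i$, and so $w_{i+1}\le w_i/2$. Always $w_{i+1}\le w_i$. Now use \eqref{median}. It follows that the nonincreasing sequence $w_i$ has expectation tending to zero, which proves the last assertion as well.

(c) We may assume $m_i<\infty$. Put $u'=u\vee\sigma_i$, so that $u'-u\le m_i$ and $u'\le\eta_{i+1}$. If $u'<\eta_{i+1}$, then $\sigma_i$ and $u'$ lie in a locked interval $(g_n,h_n)$ with $h_n=\eta_{i+1}$. Since $\eta_i\le g_n<\sigma_i\le\gamma_i$, this interval has $\mu_n\le m_i$. Assumption~\ref{ass}(2) gives $\E[\eta_{i+1}-u'\mid\F_{u'}]\le\Delta m_i$, and (c) follows.
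\end{proof}

\subsection{Median index process}

Define $I_u=w_i/m_i$ when $u$ belongs to trial $i$, and $I_u=0$ when $u$ belongs to no trial. The first estimate says that all future work, priced at this index, is worth a bounded multiple of the present holding cost.

\begin{lemma}\label{charge}
For every $u\ge0$,
\[
\E\Big[\int_u^\infty I_v\,dv\,\Big|\,\F_u\Big]\le6(1+\Delta)H_u .
\]
\end{lemma}

\begin{proof}
The integral vanishes if $u$ belongs to no trial, so consider the event $\{\eta_i\le u<\eta_{i+1}\}$. Trials of index zero contribute nothing. By Lemma~\ref{basic}(c) and (a), the rest of trial $i$ contributes at most $(1+\Delta)w_i\le2(1+\Delta)H_u$.

By Lemma~\ref{basic}(c) at time $\eta_l$, a trial $l>i$ contributes at most $(1+\Delta)\E[w_l\mid\F_u]$. Since $w_{i+1}\le H_u$, Lemma~\ref{basic}(b) gives $\E[w_l\mid\F_u]\le(3/4)^{l-i-1}H_u$. The later trials therefore contribute at most $4(1+\Delta)H_u$.
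\end{proof}

The second estimate goes in the opposite direction. At the start of a trial, the time needed to halve the holding cost is at least of order $m_i$ on average, even after truncation. Put
\begin{equation}\label{zeta}
\zeta_i=w_i\min\Big\{\frac{\theta_i-\eta_i}{m_i},\,\Delta\Big\},
\end{equation}
with the convention $\infty/\infty=1$, and with $\zeta_i=0$ when $w_i=0$.

\begin{lemma}\label{fresh}
We have $0\le\zeta_i\le\Delta w_i$ and $\E[\zeta_i\mid\F_{\eta_i}]\ge w_i/4$.
\end{lemma}

\begin{proof}
Only the last inequality needs proof. Omit the subscript $i$. If $m=\infty$, then \eqref{median} shows that $\theta=\infty$ with conditional probability at least $1/2$, and on that event $\zeta=w$.

Let $m<\infty$. Let $D_n$ be the event that $g_n$ is the first entry time in $[\eta,\theta)$ with $\mu_n\ge m$. This event belongs to $\F_{g_n}$. On it, $\theta-\eta\ge\ell:=h_n-g_n$, because $\theta$ is feasible. Write $y=\E[\ell\wedge\Delta m\mid\F_{g_n}]$ on $D_n$. Assumption~\ref{ass}(2) at time $g_n+\Delta m$, followed by Markov's inequality, gives
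\[
\mu_n-y=\E[(\ell-\Delta m)^+\mid\F_{g_n}]
\le\Delta\mu_n\Pr(\ell>\Delta m\mid\F_{g_n})\le\frac{\mu_ny}{m}.
\]
Hence $y\ge\mu_nm/(\mu_n+m)\ge m/2$, so $\E[\zeta\mid\F_{g_n}]\ge w/2$ on $D_n$.

The events $D_n$ are disjoint subsets of $\{\Xi\ge m\}$. On the rest of that event, $\theta-\eta\ge m$ and so $\zeta\ge w$. Therefore $\E[\zeta\mid\F_\eta]\ge(w/2)\Pr(\Xi\ge m\mid\F_\eta)\ge w/4$.
\end{proof}

\section{Universal Allocation of RMAB Processes}\label{alloc}

We return to $d$ arms. The weight and the index of an arm now mean those of its current trial. An arm whose holding cost has reached zero is \textit{finished}. Every trial must be \textit{released} before it is operated. An unfinished arm is \textit{open} if its current trial has been released, and \textit{waiting} otherwise. Powers of two may have negative exponents.

\begin{definition}\label{reserve}
Let $0<\delta\le1$. A \textit{$\delta$-reserve policy} holds a review at time $0$ and whenever an arm reaches the end of a trial. A review has three steps.

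\smallskip
\noindent Step 1. Let $N$ be the total weight of the unfinished arms. If $N=0$, stop. Otherwise let the \textit{level} $W$ be the largest power of two with $2(4\Delta+1)W\le\delta N$.

\smallskip
\noindent Step 2. For each power of two $V\le W$, list the waiting arms of weight at most $V$ by increasing index, breaking ties by arm number. Let $R_V$ be the shortest initial part of this list whose weight is at least $4\Delta V$, and call it \textit{full}. If there is no such part, let $R_V$ be the whole list.

\smallskip
\noindent Step 3. Hold the arms in $\bigcup_{V\le W}R_V$, and release the current trials of all other waiting arms.

\smallskip
\noindent Between reviews, the policy operates only open arms and does not idle. It may divide the work among them in any nonanticipating way.
\end{definition}

Each $R_V$ has weight less than $(4\Delta+1)V$. At every review with $N>0$, therefore,
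\begin{equation}\label{held}
\text{weight held}<\delta N
\qquad\text{and}\qquad
N<\frac{4(4\Delta+1)W}{\delta}\le\frac{20\Delta W}{\delta}.
\end{equation}
In particular, some arm is open. Both $N$ and $W$ are nonincreasing from one review to the next.

Let $S_0<S_1<\cdots$ be the review times. Let $S_\infty$ be the time at which the policy stops, or the limit of the $S_n$ if there are infinitely many. In the remaining case put $S_\infty=\infty$. The policy idles after $S_\infty$, and this costs nothing:
\begin{equation}\label{end}
L(T(t))=0\qquad\text{for }t\ge S_\infty .
\end{equation}
To see this, suppose that there are infinitely many reviews and that $N$ does not tend to zero. Choose a power of two $V$ below all levels, and below the final positive weights of the arms that end only finitely many trials. The weights of the other arms tend to zero by Lemma~\ref{basic}. Eventually each of them belongs to $R_V$ whenever it waits, and is never released again. This is a contradiction.

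\begin{theorem}\label{main}
Under Assumption~\ref{ass}, every $\delta$-reserve policy is $(450\Delta/\delta)$-universal.
\end{theorem}

\begin{proof}
Fix $t$ and a stopping point $b$ with $|b|\le t$. Put $a=T(t)$ and
\[
\Gamma=\sum_{k=1}^d\int_{b_k}^\infty I^k_u\,du .
\]
On $\{t<S_\infty\}$, let $W$ be the level of the last review held at or before $t$. Put $W=0$ elsewhere. By \eqref{held} and \eqref{end}, $L(a)\le20\Delta W/\delta$. Lemmas~\ref{gamma} and~\ref{key} below show that
\[
(1-e^{-1})\Delta\,\E W\le\E\Gamma+2\Delta\,\E L(b)\le14\Delta\,\E L(b).
\]
Since $280/(1-e^{-1})<450$, the theorem follows.
\end{proof}

Both lemmas use a standard form of optional sampling, which we prove for completeness. For a stopping point $x$, let $\F_x$ consist of the events $B$ with $B\cap\{x\le s\}\in\F_s$ for all $s$.

\begin{lemma}\label{sampling}
Let $\xi_k$ be bounded and $\F^k_\infty$-measurable, and let $Z^k_u$ be the right-continuous version of $\E[\xi_k\mid\F^k_u]$. For every stopping point $x$,
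\[
\E\Big[\prod_k\xi_k\,\Big|\,\F_x\Big]=\prod_kZ^k_{x_k}.
\]
The same holds if one $\xi_k$ is integrable and the others equal $1$.
\end{lemma}

\begin{proof}
Put $x^n_k=2^{-n}(\lceil2^nx_k\rceil+1)$. For $B\in\F_x$, the event $B\cap\{x^n=s\}$ belongs to $\G\vee\F^1_{s_1}\vee\cdots\vee\F^d_{s_d}$. Using independence and summing over $s$, we get
\[
\E\Big[1_B\prod_k\xi_k\Big]=\E\Big[1_B\prod_kZ^k_{x^n_k}\Big].
\]
The products on the right are conditional expectations of $\prod_k\xi_k$, so they are uniformly integrable. By right-continuity they converge to the $\F_x$-measurable variable $\prod_kZ^k_{x_k}$.
\end{proof}

\begin{lemma}\label{gamma}
$\E\Gamma\le12\Delta\,\E L(b)$.
\end{lemma}

\begin{proof}
Take $\xi_k=\int_0^\infty I^k_v\,dv$, which is integrable by Lemma~\ref{charge}. The same lemma gives
\[
Z^k_u-\int_0^uI^k_v\,dv\le12\Delta H^k_u
\]
almost surely for each $u$. By right-continuity this holds for all $u$ simultaneously, and hence at $u=b_k$. Lemma~\ref{sampling} gives $\E Z^k_{b_k}=\E\xi_k$. Take expectations and sum over $k$.
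\end{proof}

\begin{lemma}\label{key}
$(1-e^{-1})\Delta\,\E W\le\E\Gamma+2\Delta\,\E L(b)$.
\end{lemma}

\begin{proof}
We work on $\{t<S_\infty\}$, where $|a|=t$. Call a trial \textit{light} if its weight is at most $W$, and \textit{heavy} otherwise. By Lemma~\ref{basic}(a),
\begin{equation}\label{heavy}
L(b)>W/2\quad\text{if a heavy trial of some arm $k$ ends after $b_k$.}
\end{equation}
Let $\Omega_0$ be the event that $t<S_\infty$ and no light trial has been released by time $t$. Let $\Omega_1$ be the rest of $\{t<S_\infty\}$.

On $\Omega_0$ all released trials are heavy. Their total length exceeds $t$, since some released trial is unfinished at $t$. As $|b|\le t$, \eqref{heavy} applies, and so
\begin{equation}\label{casezero}
\Delta W\le2\Delta L(b)\qquad\text{on }\Omega_0 .
\end{equation}

On $\Omega_1$, let $\lambda$ be the smallest index of a light trial released by time $t$. Let $R$ be the set $R_W$ of the last review. We claim that \emph{$R$ is full and its members have index at most $\lambda$}.

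Consider the review that released a light trial of index $\lambda$. Its level was at least $W$, so it formed a set $R_W$. The released arm was on the corresponding list but outside $R_W$. That set was therefore full, with all indices at most $\lambda$. Its members are still waiting at the next review, with unchanged weights and indices. If that review occurs by time $t$, its level is at least $W$, and its set $R_W$ is again full with all indices at most $\lambda$. The claim follows by induction.

Each $j\in R$ stands at the start $a_j$ of a trial. Write $w^j,\theta^j,\zeta^j$ for the quantities of that trial, and put $Y=\sum_{j\in R}\zeta^j$. We next show that
\begin{equation}\label{path}
\min\{Y,\Delta W\}\le\Gamma+2\Delta L(b)\qquad\text{on }\Omega_1 .
\end{equation}
This is immediate if $L(b)>W/2$, so suppose that $L(b)\le W/2$. By \eqref{heavy}, every $u\in[b_k,a_k)$ lies in a released light trial of arm $k$, and thus $I^k_u\ge\lambda$. Since $|b|\le|a|$,
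\begin{equation}\label{lead}
\lambda\sum_k(b_k-a_k)^+\le\lambda\sum_k(a_k-b_k)^+\le\Gamma .
\end{equation}
Now take $j\in R$. If $b_j\ge\theta^j$, then \eqref{zeta} and the claim give $\zeta^j\le\lambda(b_j-a_j)$. If $b_j<\theta^j$, then $H^j_{b_j}>w^j/2$, and so $\zeta^j\le2\Delta H^j_{b_j}$. Summing over $R$ and using \eqref{lead} proves \eqref{path}.

It remains to bound the left side of \eqref{path} from below. The event $\Omega_1$, the level $W$, the set $R$ and the trial numbers of its members are determined by the run up to time $t$. They are therefore $\F_a$-measurable, and they take countably many values. On each event where these values are fixed, apply Lemma~\ref{sampling} at $a$, with $\xi_j=(1-\zeta^j/(\Delta W))^+$ for $j\in R$ and $\xi_j=1$ otherwise. On that event $\zeta^j\le\Delta w^j\le\Delta W$ and $a_j$ is the start of the trial. Lemma~\ref{fresh} and the fullness of $R$ give
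\[
\E\Big[\prod_{j\in R}\Big(1-\frac{\zeta^j}{\Delta W}\Big)\Big|\,\F_a\Big]
\le\prod_{j\in R}\Big(1-\frac{w^j}{4\Delta W}\Big)\le e^{-1}.
\]
For $x_j\in[0,1]$ we have $\min\{1,\sum_jx_j\}\ge1-\prod_j(1-x_j)$. Hence
\[
\E[\min\{Y,\Delta W\}\mid\F_a]\ge(1-e^{-1})\Delta W\qquad\text{on }\Omega_1 .
\]
Taking expectations in \eqref{casezero} and \eqref{path} and adding them proves the lemma.
\end{proof}

Theorem~\ref{main} leaves the choice among open arms free. We now use this freedom to follow an index rule.

For each $k$, let $P^k$ be an $\F^k$-adapted, nonincreasing, right-continuous process that is constant on every $[g^k_n,h^k_n)$. Order the units of work $(k,u)$ by decreasing $P^k_u$, breaking ties by $k$ and then by $u$. The \textit{priority rule} $T^\circ$ does the work in this order without idling. Explicitly, let $c(k,u)$ be the total Lebesgue measure of the units preceding $(k,u)$. Then $T^{\circ k}(t)$ is the measure of $\{u:c(k,u)\le t\}$.

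This is the usual construction of a policy that follows the leader (Mandelbaum, 1987; Kaspi and Mandelbaum, 1998). It is nonanticipating because later units of an arm never precede earlier ones. It is restricted because the units of a locked interval are consecutive in the order. The Gittins rule with ties broken by arm number is the case in which $P^k$ is the lower envelope of the Gittins index of arm $k$.

\begin{definition}
The \textit{$\delta$-reserve version} of $T^\circ$ is the $\delta$-reserve policy that, after each review, does the remaining work of the open arms in the above order until the next review.
\end{definition}

This policy is also restricted. While an arm is inside a locked interval it is the only arm that advances, so no trial ends and no review occurs. Taking $\delta=1$ and any priorities, for example constant ones, gives a restricted $450\Delta$-universal policy that uses neither $\G$ nor $\varphi$.

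\begin{theorem}\label{repair}
Let Assumption~\ref{ass} hold, let $\varepsilon>0$ and put $\delta=\varepsilon/(2+\varepsilon)$. The $\delta$-reserve version $T$ of any priority rule $T^\circ$ is $450(1+2/\varepsilon)\Delta$-universal. Moreover, almost surely,
\begin{equation}\label{consistent}
L(T(t))\le(1+\varepsilon)L(T^\circ(t))\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
The first assertion is Theorem~\ref{main}. For the second, put $a=T(t)$ and $a^\circ=T^\circ(t)$. By \eqref{end} we may assume $t<S_\infty$, so that $|a|=|a^\circ|=t$. We may also assume $a\ne a^\circ$, and then $a_j>a^\circ_j$ for some $j$.

Let $s_0<t$ be the last time at which $T^j=a^\circ_j$. Consider the last review at or before $s_0$, and let $N$ be its total weight. Choose $s\in(s_0,t)$ before the following review. Between $s_0$ and $s$, the policy $T$ does some unit $(j,u)$ with $u>a^\circ_j$. By the definition of $T^\circ$, every unit $(k,v)$ with $v<a^\circ_k$ precedes $(j,u)$. Consequently
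\begin{equation}\label{ahead}
T^k(s)\ge a^\circ_k\qquad\text{for every arm $k$ that is open at time $s$.}
\end{equation}

This has two consequences. First, an arm with $a_k<a^\circ_k$ was held or finished at time $s$. By \eqref{held},
\[
L(a)\le L(a^\circ)+\delta N .
\]
Second, an arm $k$ that is open at time $s$ has not reached the end of its trial. By \eqref{ahead} and Lemma~\ref{basic}(a), $H^k_{a^\circ_k}$ exceeds half of its weight. The open arms have total weight more than $(1-\delta)N$, so
\[
L(a^\circ)\ge(1-\delta)N/2 .
\]
Since $2\delta/(1-\delta)=\varepsilon$, the two inequalities give \eqref{consistent}.
\end{proof}

\begin{remark}
No index theorem was used above. Whenever the Gittins rule is optimal among restricted policies on the reliable machine, \eqref{consistent} shows that its reserve version is $(1+\varepsilon)$-optimal there. For such optimality results see Bao et al. (2018, Theorem 4.1), which treats reward rates and quasi-left-continuous filtrations, and Gittins et al. (2011) for semi-Markov arms.
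\end{remark}

When $\Delta$ is much larger than $d$, a simpler policy has a better bound.

\begin{proposition}\label{few}
Under Assumption~\ref{ass}(1) alone, there is a restricted $2d$-universal policy.
\end{proposition}

\begin{proof}
Proceed in stages. In each stage, choose an arm of largest holding cost and operate it until that cost has at least halved. Stages end at feasible times. If infinitely many stages occur, the largest cost tends to zero, so nothing is paid after they accumulate.

Suppose that a stage with initial cost $w$ is in progress at time $t$. Then $L(T(t))\le dw$. All stages begun so far had initial cost at least $w$, and their total length exceeds $t$. If $|b|\le t$, one of these stages, on some arm $k$, ends after $b_k$. Hence $L(b)>w/2$.
\end{proof}

\section{Lower Bounds}\label{lowersec}

The bounds of this section hold for randomized policies, and they hold even when the competitor must obey the restrictions. Let $L^*(t)$ be the infimum of $\E L(T'(t))$ over restricted policies $T'$.

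\begin{theorem}\label{lower}
Let $\Delta\ge1$. In each part there is an instance of nonpreemptable standard jobs that satisfies Assumption~\ref{ass} and has the stated property.
\begin{enumerate}[(a)]
\item Given $d\ge1$, the instance has at most $d$ jobs, and every restricted policy $T$ satisfies
\[
\E L(T(t))\ge\tfrac16\min\{\Delta,d\}\,L^*(t)>0\qquad\text{for some }t.
\]
\item Given $0<\varepsilon\le1$ and $\beta>0$, every restricted policy $T$ that is $(1+\varepsilon)$-optimal among restricted policies for $A(s)=s$ and $\varphi(s)=1-e^{-\beta s}$ satisfies
\[
\E L(T(t))\ge\frac{\Delta}{120\,\varepsilon}\,L^*(t)>0\qquad\text{for some }t.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $K=\min\{d,\lfloor\Delta\rfloor\}$, and let $q>0$ be small. For $1\le j\le K$, job $j$ has weight $1$, the locked interval $(0,p_j)$ and processing time
\[
p_j=1+B_j\min\{X_j,2^j\Delta\}.
\]
Here $B_j$ is Bernoulli with mean $q^j$, $X_j$ is exponential with mean $\Delta$, and all these variables are independent. Only the completion of a job is observed. The mean remaining time is at most $\E p_j$ at ages below $1$, and at most $\Delta$ afterwards. Thus Assumption~\ref{ass} holds.

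Put
\[
x_j=(2^j-2)\Delta=\sum_{i<j}2^i\Delta,\qquad t_j=K+x_j,\qquad \pi_j=q^je^{-x_j/\Delta}.
\]
Consider an order in which job $j$ comes last. Outside an event of probability $O(q^{j+1})$, we have $B_i=0$ for all $i>j$, and then the other jobs finish by $t_j$. In that case job $j$ is late only if $B_j=1$ and, in addition, either $X_j>x_j$ or another $B_i$ equals $1$. Hence, as $q\to0$,
\begin{equation}\label{optsmall}
L^*(t_j)\le(1+o(1))\pi_j .
\end{equation}
Let $E_j$ be the event that $B_j=1$, $X_j>x_j+K$ and all other $B_i$ vanish. Since $K\le\Delta$,
\begin{equation}\label{rare}
\Pr(E_j)\ge(1-o(1))\pi_j/e,\qquad\text{and}\qquad p_j>x_j+K\ \text{ on }E_j .
\end{equation}
In particular $L^*(t_j)>0$.

Given a policy and its randomization, order the jobs by their starting times in the run where all $B_i$ vanish. Jobs that are never started come last. This order is independent of the processing times. On $E_j$ the actual run agrees with that run until job $j$ is started. So job $j$ and all jobs after it are unfinished at $t_j$. For some $j$, the expected number of these jobs is at least $(K+1)/2$. By \eqref{optsmall} and \eqref{rare}, the ratio at this $t_j$ is at least $(1-o(1))(K+1)/(2e)$, uniformly over policies. Since $K+1>\min\{\Delta,d\}$ and $2e<6$, part (a) follows.

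(b) If $\varepsilon>1/16$, apply (a) with $d\ge\Delta$. Otherwise take $K=\lfloor\Delta\rfloor$ and $\omega=K/(16\varepsilon)\ge K$. Add a job $0$ with weight $\omega$ and deterministic length $2\omega$, and now put $t_j=K+2\omega+x_j$. Both \eqref{optsmall} and \eqref{rare} remain valid, and $L^*(t_j)>0$.

Define the order of the jobs as before, and let $Z$ be the number of jobs that follow job $0$. When all $B_i$ vanish and there is no idling, the weighted sum of completion times is
\[
c_0+\omega Z,\qquad\text{where }c_0=\frac{K(K+1)}2+\omega(K+2\omega)\le4\omega^2 .
\]
Multiply all lengths and horizons by a small $\kappa>0$. This changes neither $\Delta$ nor the ratios. As $\kappa\to0$, we have $\varphi(\kappa s)/(\beta\kappa)\to s$ uniformly on bounded sets, and the processing times are bounded. Divide all costs by $\beta\kappa$ and let $\kappa,q\to0$. The optimal cost is then at most $c_0+o(1)$. Since idling cannot lower the cost of a given order, the cost of $T$ is at least $c_0+\omega\,\E Z-o(1)$, uniformly in $T$.

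If $T$ is $(1+\varepsilon)$-optimal, it follows that $\E Z\le4\varepsilon\omega+o(1)=K/4+o(1)$. Some job $j$ therefore precedes job $0$ with probability at least $3/4-o(1)$. When it does and $E_j$ occurs, job $0$ is unfinished at $t_j$. The ratio at $t_j$ is thus at least
\[
(1-o(1))\frac{3\omega}{4e}\ge(1-o(1))\frac{3\Delta}{128\,e\,\varepsilon},
\]
where we used $K\ge\Delta/2$. Since $128e/3<120$, part (b) follows.
\end{proof}

The next result examines the two assumptions on the holding costs.

\begin{proposition}\label{needed}\hfill
\begin{enumerate}[(a)]
\item Suppose that monotonicity is weakened to $H^k_v\le\Lambda H^k_u$ for $u\le v$, where $\Lambda\ge1$, and that Assumption~\ref{ass} holds. Then a restricted $450\Delta\Lambda$-universal policy exists. No factor below $\Lambda/2$ can be guaranteed, even for two arms without restrictions whose holding costs are their conditional expected unpaid rewards.
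\item Without Assumption~\ref{ass}(1), no finite factor can be guaranteed for restricted policies, even for two deterministic arms with nonincreasing holding costs.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For the upper bound, apply Theorem~\ref{main} with $\delta=1$ to the running infimum of $H^k$, which lies between $H^k/\Lambda$ and $H^k$.

For the lower bound, take two preemptive jobs that pay on completion. With probability $q^j$, job $j$ has length $1+j$ and pays $\Lambda$. Otherwise it has length $1$ and pays $1$. Only completion is observed. Serving job $j$ first shows that $L^*(1+j)\le(1+o(1))q^j$ for $j=1,2$, as $q\to0$.

Nothing is learned before time $1$, and at most one job has received a full unit of work by then. So, for some $j$, job $j$ has received less with probability at least $1/2$. If it is also long, it is unfinished at time $1+j$. The expected unpaid reward at that time is therefore at least $\Lambda q^j/2$.

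(b) Let $\omega\ge2$. Arm $1$ is locked on $(0,1)$ and has $H^1_u=\omega^2(1-u)^+$. Arm $2$ is a standard job of length $1$ and weight $\omega$. The two orders show that $L^*(1)\le\omega$ and $L^*(2-\omega^{-2})\le1$.

If arm $1$ is started before time $1/2$, then job $2$ is unfinished until time $2$, and the cost rate at time $2-\omega^{-2}$ is at least $\omega$. Otherwise the cost rate at time $1$ is at least $\omega^2/2$. One of these cases has probability at least $1/2$, so the ratio is at least $\omega/4$ at one of the two horizons.
\end{proof}

\section{Conclusions}\label{concl}

For independent arms with nonincreasing holding costs and no switch restrictions, advance knowledge of the machine and of the discount function is worth only a constant factor. With restrictions satisfying Assumption~\ref{ass}, the worst-case factor has order $\min\{\Delta,d\}$. Long locked intervals do no harm to this bound when their lengths are known on entry. The loss comes from intervals that can turn out, once entered, to be much longer than expected. The Gittins rule can be protected against every machine independent of the arms at a relative cost $\varepsilon$, and the resulting factor $O(\Delta/\varepsilon)$ has the best possible order.

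The constant $450$ has not been optimized, and we do not know whether random arms without restrictions require a larger constant than the values $4$ and $e$ for deterministic jobs. The proof of Theorem~\ref{main} also uses that all arms are present initially, that they are independent of each other and of the machine, and that breakdowns destroy no work. Precedence constraints between arms and preemptive-repeat breakdowns are not treated here.

\end{document}
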